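# Truthful Aggregation of LLMs through Posted Prices: A Simpler Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

The MOSAIC auction of Soumalias, Curry and Seuken lets advertisers pay to influence the reply of a large language model. It samples candidate replies and selects one by a softmax of the reported rewards. Their main theorem states that suitable payments make truthful reporting dominant, and it gives the resulting utility in closed form. Earlier proofs rest on convexity, through either Rochet's characterization or the Gibbs variational principle. We give a proof that uses none. If the softmax is sampled by a race of exponential clocks, each advertiser faces fixed prices and receives the candidate that is best for her according to her report. Truthfulness is then immediate, and it holds for every draw of the clocks. One elementary integral gives both the selection probabilities and the utility formula. We also prove the accompanying convergence theorem without the law of large numbers.

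## 1 Introduction

A platform that places advertising in the replies of a *large language model (LLM)* must choose one reply on behalf of several parties. Only the advertisers know what each reply is worth to them, so the platform needs payments that make honesty their best strategy.

Soumalias, Curry and Seuken (2024), henceforth SCS, solve this problem with a mechanism called MOSAIC. Their main theorem (Theorem 5.1) is that MOSAIC is strategyproof for every number of candidates. They also show that its output converges to the optimal distribution as that number grows (Theorem A.1 and Corollary 4.1). We prove these results in full, without relying on any cited result.

### 1.1 Problem Setting

The platform generates $M$ candidate replies to a user's query. Each advertiser reports a real *reward* for each candidate. The platform then returns one candidate at random and collects payments. Our proof draws the platform's randomness first and examines the deterministic choice that remains.

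**Example.** There are two candidates, and only the second mentions a given advertiser. Once the randomness and the other reports are fixed, she might face the price 0 for the first and 2 for the second. The mechanism returns the second when her reported gain from it exceeds 2. If she tells the truth, it makes the purchase that she would have made herself.

### 1.2 Overview of Contributions

First, we show that MOSAIC is a lottery over such price lists. This proves the main theorem for arbitrary real rewards, with exactly the payments of SCS (Theorem 5.1).

Second, the proof gives a stronger conclusion. If the realized prices are charged, truthful reporting is optimal even for an advertiser who knows all the random draws. The results of SCS on payment offsets also follow (Corollary 5.2).

Finally, we obtain convergence from the nonnegativity of a square, with a bound for every $M$ (Theorem 4.2).

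## 2 Related Work

Huang and Kannan (2012) proved that softmax allocation is truthful in expectation under suitable payments. Their Theorem 2 and Corollary 6 are stated for values in $[0,1]$, but the argument applies to MOSAIC once the candidates are fixed. It is the simplest earlier proof that we know. Frongillo and Kash (2021) connect the same allocation rule to the logarithmic scoring rule by convex duality.

Hajiaghayi et al. (2024) are closest to us in method. They perturb scalar bids by Gumbel noise and run a second-price auction, which gives a lottery over truthful auctions. In their setting, an advertiser values only her own ad, and selection is proportional to relevance-weighted bids. Chen et al. (2013) earlier combined VCG payments with discrete Laplace noise on each outcome. The idea of fixing the noise to obtain a deterministic truthful mechanism comes from these works.

The race itself is the classical Gumbel-max construction. It underlies the logit model of discrete choice and its log-sum formula for surplus (McFadden, 1974; Small and Rosen, 1981). Our contribution is to combine these known ideas into a proof of the multidimensional theorem of SCS, including its payments and utilities. We have not found this proof in the literature.

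MOSAIC's allocation rule is sampling-importance-resampling, whose convergence is usually derived from the law of large numbers (Smith and Gelfand, 1992). Mayrink Verdun et al. (2025, Lemma 1) instead bound each output probability from below, using symmetry, conditioning and Jensen's inequality. Our bound in Theorem 4.2 is the slightly weaker tangent-line form of theirs, which can be computed directly.

## 3 Framing the Problem

### 3.1 Formal Model

We fix the user's query and omit it from the notation. Replies form a countable set $\mathcal Y$. The *reference LLM* $\pi_{\rm ref}$ and the *generating LLM* $\pi_{\rm gen}$ are distributions on $\mathcal Y$. As in SCS, neither depends on the reported rewards.

Advertiser $i\in N$ has a reward function $r_i:\mathcal Y\to\mathbb R$ and reports $\hat r_i$. Her utility is her reward for the returned reply minus her payment. A mechanism is *strategyproof* if reporting $r_i$ maximizes her expected utility, whatever the others report.

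Let $\hat r=\sum_{i\in N}\hat r_i$ and fix $\tau>0$. The platform's objective is the expected reward minus $\tau$ times the Kullback–Leibler (KL) divergence from $\pi_{\rm ref}$:

$$J(\pi)=\mathbb E_{y\sim\pi}\Big[\hat r(y)-\tau\log\frac{\pi(y)}{\pi_{\rm ref}(y)}\Big].$$

Its target distribution is

$$\pi^*(y)=\frac{\pi_{\rm ref}(y)\,e^{\hat r(y)/\tau}}{Z},\qquad Z=\sum_{y}\pi_{\rm ref}(y)\,e^{\hat r(y)/\tau}.$$

Statements about $\pi^*$ presuppose $Z<\infty$. The main theorem does not need this.

### 3.2 What the Earlier Proofs Need

Both earlier proofs compare the lottery produced by the truth with the lottery produced by a lie, and they use an analytic inequality to do so. We compare two entries of one price list.

| Proof | Ingredients | Truthfulness obtained |
|---|---|---|
| SCS | Gradient of log-sum-exp, its convexity, and Rochet's (1987) characterization | In expectation |
| Huang and Kannan | Welfare augmented by entropy, an identity relating it to KL divergence, and nonnegativity of KL divergence | In expectation |
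| This paper | Law of the minimum of independent exponentials | For every draw |

Huang and Kannan's proof is already short and can be compressed to one use of Jensen's inequality. Our gain is therefore in what the argument needs, rather than in line count. The only inequality in our incentive argument is that the largest entry of a list is at least as large as any other.

## 4 The Allocation Rule

This section describes MOSAIC's allocation rule and rewrites it as a race. The proofs are in Appendix A.

> **Algorithm 1 (SCS).**
> 1. Draw $y_1,\dots,y_M$ independently from $\pi_{\rm gen}$.
> 2. Set $w_j=\dfrac{\pi_{\rm ref}(y_j)}{\pi_{\rm gen}(y_j)}\,e^{\hat r(y_j)/\tau}$ and $W=\sum_j w_j$.
> 3. Select index $j$ with probability $q_j=w_j/W$ and return $y_j$.

A candidate with $\pi_{\rm ref}(y_j)=0$ has weight zero under all reports, and we discard such candidates whenever we work with a fixed candidate list. If all weights are zero, step 3 is undefined. In that case we return $y_1$ and charge nothing, so reports have no effect.

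### 4.1 Softmax as a Race

Let $E_1,\dots,E_M$ be independent exponential variables of mean one, which we call *clocks*. Candidate $j$ finishes at time $E_j/w_j$. Let $j^*$ be the first to finish, with ties broken by index, and let $T$ be its finishing time.

**Lemma 4.1.** *For fixed positive weights, $\Pr[j^*=j]=q_j$, and $WT$ is exponential with mean one.*

In words, the race performs step 3 of Algorithm 1, and the law of the winning time depends only on the total weight.

### 4.2 Convergence to Optimality

The next result is independent of the main theorem. Put $\rho(y)=\pi^*(y)/\pi_{\rm gen}(y)$, with $0/0=0$.

**Theorem 4.2** (Theorem A.1 and Corollary 4.1 of SCS). *Suppose $\pi_{\rm ref}$ is absolutely continuous with respect to $\pi_{\rm gen}$. Let $\pi_M$ be the law of the reply returned by Algorithm 1. For all $y$ and $M$,*

$$\pi_M(y)\ \ge\ \pi^*(y)\Big(1-\frac{\rho(y)-1}{M}\Big).\tag{1}$$

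*Consequently $\pi_M\to\pi^*$ in total variation, and hence pointwise. Moreover, $\pi^*$ maximizes $J$.*

## 5 The Payment Rule

This section reads the race as a price list and then normalizes the prices. The proofs are in Appendix B.

### 5.1 Strategyproof Payments through Posted Prices

Fix the candidates, an advertiser $i$ and the other reports. Write $v_j=r_i(y_j)$ for her true rewards and $b_j=\hat r_i(y_j)$ for her reported ones. Then $w_j=a_je^{b_j/\tau}$, where

$$a_j=\frac{\pi_{\rm ref}(y_j)}{\pi_{\rm gen}(y_j)}\exp\Big(\frac1\tau\sum_{k\ne i}\hat r_k(y_j)\Big).$$

We write $W(b)$, $q(b)$, $j^*(b)$ and $T(b)$ to show the dependence on her report. Define her *price* for candidate $j$ by

$$c_j=\tau\log(E_j/a_j).$$

The prices do not depend on $b$, and they satisfy

$$b_j-c_j=-\tau\log(E_j/w_j).\tag{2}$$

Thus **the winner of the race is the candidate that maximizes her reported reward minus her price**. The same race has this description for every advertiser, each with her own prices.

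**Theorem 5.1** (Theorem 5.1 of SCS). *There is a payment rule for Algorithm 1 under which truthful reporting is dominant for every advertiser and every list of candidates. Whenever step 3 is defined, the expected utility of a truthful advertiser $i$ is*

$$\tau\log\sum_{j=1}^M\exp\Big(\frac{r_i(y_j)+\sum_{k\ne i}\hat r_k(y_j)}{\tau}+\log\frac{\pi_{\rm ref}(y_j)}{\pi_{\rm gen}(y_j)}\Big)+C\;=\;\tau\log W(v)+C.\tag{3}$$

*Here $C$ may be any number that does not depend on her report. Her payment is*

$$p_i(b)=q(b)\cdot b-\tau\log W(b)-C.\tag{4}$$

Equation (5) of SCS prints the log-ratio outside the exponential. This is a misplaced parenthesis: their Appendix B.1 derives exactly (3) and (4).

### 5.2 Advertiser-Specific Offset

SCS choose $C=-\tau\log W(0)$, so that an advertiser with zero rewards has zero utility. In terms of prices, this amounts to making her cheapest candidate free. By (2), that candidate is $j_0=j^*(0)$, which wins when she reports zero.

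**Corollary 5.2.** *Select the reply by the race and charge advertiser $i$ the nonnegative amount $c_{j^*(b)}-c_{j_0}$. Then:*

1. *Truthful reporting is optimal for every draw of the candidates and clocks.*
2. *Her truthful utility always lies between $v_{j_0}$ and $\max_jv_j$.*
3. *For fixed candidates, her expected payment is (4) with $C=-\tau\log W(0)$, and her expected truthful utility is $\tau\log\sum_jq_j(0)\,e^{v_j/\tau}$.*

By part 2, zero rewards give zero utility, nonnegative rewards give nonnegative utility, and positive rewards give positive utility. Taking expectations recovers the "almost individual rationality" of SCS (Lemmas B.1 and B.2). Part 3 contains their Lemma 5.2.

**Remark 1.** Parts 1 and 2 hold for any positive clocks drawn independently of the reports. Uniform clocks give the *uniform race* of Shin et al. (2026), so the same proof makes that sampler strategyproof. They show that, for positive weights and every $M$, its total variation error is at most that of Algorithm 1.

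**Remark 2.** SCS call $C$ a constant of integration, reflecting that strategyproof payments are unique up to this constant. For completeness, Appendix B.3 gives the standard argument for uniqueness.

## 6 Conclusion

Once its randomness is fixed, MOSAIC offers each advertiser a price list and chooses from it on her behalf. This explains the whole main theorem. Truthfulness holds because the choice is made in her reported interest. The Rochet payment is, up to a constant, the average price she pays, and the log-sum-exp utility is her average surplus.

## References

- Y. Chen, S. Chong, I. A. Kash, T. Moran and S. Vadhan. Truthful mechanisms for agents that value privacy. *EC*, 2013. arXiv:1111.5472.
- R. M. Frongillo and I. A. Kash. General truthfulness characterizations via convex analysis. *Games and Economic Behavior*, 2021. arXiv:1211.3043.
- M. Hajiaghayi, S. Lahaie, K. Rezaei and S. Shin. Ad auctions for LLMs via retrieval augmented generation. arXiv:2406.09459, 2024.
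- Z. Huang and S. Kannan. The exponential mechanism for social welfare: Private, truthful, and nearly optimal. *FOCS*, 2012. arXiv:1204.1255.
- C. Mayrink Verdun, A. Oesterling, H. Lakkaraju and F. P. Calmon. Soft best-of-$n$ sampling for model alignment. arXiv:2505.03156, 2025.
- D. McFadden. Conditional logit analysis of qualitative choice behavior. In *Frontiers in Econometrics*, 1974.
- J.-C. Rochet. A necessary and sufficient condition for rationalizability in a quasi-linear context. *Journal of Mathematical Economics*, 1987.
- S. Shin, J. Pang and K.-S. Jun. Uniform race: Parameter-free approximate rejection sampling. arXiv:2609.34639, 2026.
- K. A. Small and H. S. Rosen. Applied welfare economics with discrete choice models. *Econometrica*, 1981.
- A. F. M. Smith and A. E. Gelfand. Bayesian statistics without tears: A sampling-resampling perspective. *The American Statistician*, 1992.
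- E. Soumalias, M. J. Curry and S. Seuken. Truthful aggregation of LLMs with an application to online advertising. arXiv:2405.05905, 2024.

## A Details from Section 4

### A.1 The Race

*Proof of Lemma 4.1.* Ties have probability zero. For $t\ge0$, independence gives

$$\Pr[j^*=j,\ T>t]=\int_t^\infty w_je^{-w_js}\prod_{k\ne j}e^{-w_ks}\,ds=\frac{w_j}{W}\,e^{-Wt}.$$

Set $t=0$ for the first claim, and sum over $j$ for the second. ∎

### A.2 Convergence

*Proof of Theorem 4.2.* Fix $y$ and put

$$A=\frac1M\sum_j\rho(y)\,\mathbf 1\{y_j=y\},\qquad B=\frac1M\sum_k\rho(y_k).$$

Since $w_j=Z\rho(y_j)$, the probability of returning $y$, given the candidates, is $A/B$ when $B>0$. This is at least $A(2-B)$, because $1-B(2-B)=(1-B)^2\ge0$. If $B=0$, then $A=0$ and the same lower bound holds. Hence

$$\pi_M(y)\ge2\,\mathbb E[A]-\mathbb E[AB].$$

Absolute continuity gives $\mathbb E[A]=\pi^*(y)$ and $\mathbb E[\rho(y_k)]=1$. In the expansion of $M^2AB$, each of the $M$ terms with $j=k$ has mean $\pi^*(y)\rho(y)$. By independence, each of the other $M(M-1)$ terms has mean $\pi^*(y)$. Therefore

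$$\mathbb E[AB]=\pi^*(y)\,\frac{\rho(y)+M-1}{M},$$

which proves (1).

Given $\varepsilon\in(0,1)$, choose a finite set $F$ with $\pi^*(F)\ge1-\varepsilon$. By (1),

$$d_{\rm TV}(\pi_M,\pi^*)=\sum_y\big(\pi^*(y)-\pi_M(y)\big)_+\le\varepsilon+\frac1M\max_{y\in F}\rho(y).$$

Letting $M\to\infty$ and then $\varepsilon\to0$ proves convergence.

The optimality of $\pi^*$ is classical, and we include the usual argument. For any distribution $\pi$, the inequality $\log u\le u-1$ gives

$$J(\pi)-\tau\log Z=\tau\sum_{y:\,\pi(y)>0}\pi(y)\log\frac{\pi^*(y)}{\pi(y)}\le\tau\sum_{y:\,\pi(y)>0}\big(\pi^*(y)-\pi(y)\big)\le0,$$

with equality for $\pi=\pi^*$. ∎

## B Details from Section 5

### B.1 The Main Theorem

*Proof of Theorem 5.1.* By (2), the index $j^*(v)$ maximizes $v_j-c_j$. So for every report $b$ and every draw of the clocks,

$$v_{j^*(b)}-c_{j^*(b)}\ \le\ v_{j^*(v)}-c_{j^*(v)}.\tag{5}$$

It remains to average over the clocks. The variable $\log E_1$ is integrable, and hence so are the prices. Put $\gamma=-\mathbb E[\log E_1]$. By (2) and Lemma 4.1,

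$$\mathbb E\big[b_{j^*(b)}-c_{j^*(b)}\big]=-\tau\,\mathbb E[\log T(b)]=\tau\log W(b)+\tau\gamma.\tag{6}$$

Since $j^*(b)$ has law $q(b)$, equation (6) shows that the payment (4) equals $\mathbb E[c_{j^*(b)}]+\tau\gamma-C$. Her expected utility from reporting $b$ to Algorithm 1 is therefore

$$q(b)\cdot v-p_i(b)=\mathbb E\big[v_{j^*(b)}-c_{j^*(b)}\big]-\tau\gamma+C.$$

By (5), this is largest at $b=v$. By (6), it then equals $\tau\log W(v)+C$. ∎

### B.2 The Offset

*Proof of Corollary 5.2.* The number $c_{j_0}=\min_jc_j$ does not depend on her report, so part 1 follows from (5).

Her truthful utility is $\max_j\big(v_j-(c_j-c_{j_0})\big)$. The term with $j=j_0$ equals $v_{j_0}$, and the $j$-th term is at most $v_j$. This proves part 2.

Equation (6) at $b=0$ gives $-\mathbb E[c_{j_0}]=\tau\log W(0)+\tau\gamma$. Her expected payment is thus $\mathbb E[c_{j^*(b)}]+\tau\gamma+\tau\log W(0)$, which is (4) with $C=-\tau\log W(0)$. By (3), her expected truthful utility is

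$$\tau\log\frac{W(v)}{W(0)}=\tau\log\sum_jq_j(0)\,e^{v_j/\tau}.\qquad∎$$

### B.3 Uniqueness of the Payments

Fix the candidates and the other reports. Let $U(v)$ be her expected truthful utility under any strategyproof payment rule for Algorithm 1. Neither of two reward vectors $v,v'$ gains by reporting the other, so

$$q(v)\cdot(v'-v)\ \le\ U(v')-U(v)\ \le\ q(v')\cdot(v'-v).$$

By Theorem 5.1, the function $\tau\log W$ satisfies the same bounds. Hence $D=U-\tau\log W$ satisfies

$$|D(v')-D(v)|\le\big(q(v')-q(v)\big)\cdot(v'-v).$$

Apply this to $K$ equal pieces of the segment from $v$ to $v'$ and add. The right-hand sides telescope, giving

$$|D(v')-D(v)|\le\frac1K\big(q(v')-q(v)\big)\cdot(v'-v).$$

Letting $K\to\infty$ shows that $D$ is constant. So the utility has the form (3), and the expected payment has the form (4). ∎
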